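\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\zRR}{z_{\mathrm{RR}}}
\newcommand{\ISA}{\mathsf{ISA}}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\cD}{\mathcal D}
\newcommand{\Dpan}{\mathcal D_{\mathrm{panel}}}
\newcommand{\Dsh}{\mathcal D_{\mathrm{short}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\F}{\mathbb F}
\title{Tight Logarithmic Inapproximability of\\ Document Ordering for LZ77 and LZRR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A collection of documents is commonly compressed by concatenating the documents and parsing the
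result with LZ77. The number of phrases depends on the order chosen. When each document ends with its
own marker, known bounds imply that every order is within a factor $O(\log n)$ of the best one, where
$n$ is the total length. We prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
has an asymptotically better guarantee: for some constant $c>0$, approximating the best order within
$c\log n$ is NP-hard. The hardness holds for binary documents of equal length, with or without the
markers. The problem was previously known to be MAX-SNP-hard. Over unbounded alphabets, we prove the
same threshold for LZRR under its original tie-breaking rule. In that setting we also show that, for
both parsings, the threshold is $\Theta(\log L)$ when the documents have length at most a
sufficiently large constant $L$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many repetitive data sets are collections with no inherent order, such as the genomes of a species or
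the files of an archive. A standard way to compress a collection is to concatenate its members, which
we call documents, and apply LZ77~\cite{ziv77}. Let $z(T)$ be the number of phrases in the LZ77
parsing of a string $T$, with no bound on the window. Since a phrase can be copied only from earlier
text, this number depends on the order of the documents. Reordering is used in practice, for example
through traveling-salesman heuristics for files~\cite{trendafilov} and through phylogenies for
genomes~\cite{brinda}.

Recent work shows how much the order can matter. Shibata and Fujie~\cite{shibatafujie} used bit
reversal to construct about $m$ blocks that need $O(m)$ phrases in one order and $\Omega(m\log m)$ in
another. A bidirectional macro scheme (BMS)~\cite{storer} may copy from either side, and a smallest
one does not suffer this loss. The LZRR parsing of Nishimoto and Tabei~\cite{lzrr} builds a BMS
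greedily, but Fujie~\cite{fujie} proved that it also loses a logarithmic factor on suitably ordered
blocks. In both examples, sorting the blocks removes the loss. This leaves the question of whether a
compressor that may choose its order can always find a good one when one exists.

Buchsbaum, Fowler, and Giancarlo~\cite{bfg} studied this optimization problem and proved that
ordering a set of strings for LZ77 is MAX-SNP-hard. Their result excludes approximation ratios close
to one, and we know of no stronger hardness result. Some neighboring problems are easy. An order that
minimizes the number of runs in the Burrows--Wheeler transform of a collection can be found in linear
time~\cite{bentley}. If each document may refer to only one other document, the optimum is given by a
branching~\cite{adler,trendafilov}.

We determine the approximability of the problem up to a constant factor. Let $n$ be the total length
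and $L$ the largest document length, and let every document be followed by its own end marker.
\begin{itemize}
\item \textbf{An arbitrary order has an asymptotically optimal guarantee for LZ77.} For some $c>0$,
it is NP-hard to approximate the best order within $c\log n$, even for binary documents of equal
length (Theorem~\ref{thm:binary}). The hardness persists if documents may be reversed individually or
the markers are omitted. It also applies to the size in bits under fixed-width or Elias codes
(Corollary~\ref{cor:bits}).
\item \textbf{The same threshold holds for LZRR.} This is proved for the original tie-breaking rule
and an unbounded alphabet, and it holds even if the better of the two orientations of the text is
used (Theorem~\ref{thm:panel}).
\item \textbf{For short documents the threshold is $\Theta(\log L)$.} For every sufficiently large
constant $L$, approximation within $c\log L$ is NP-hard over an unbounded alphabet, both for LZ77 and
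for LZRR under the original rule (Theorem~\ref{thm:short}).
\end{itemize}
The matching upper bound for phrase counts is Lemma~\ref{lem:upper}: every order is within
$O(\log 2L)$ of the best. It follows from standard substring-counting
arguments~\cite{raskhodnikova,kociumaka}. The instances behind the first two results have a simple
form. They are the rows of a binary matrix, as in a panel of aligned haplotypes. If the matrix has $C$
columns, it is NP-hard to tell whether some row order gives $O(C)$ phrases or every row order gives
$\Omega(C\log n)$. A BMS of size $O(C)$ exists in both cases.

The proof has two steps. Section~\ref{sec:tests} reduces Label Cover to an ordering problem whose
constraints have the form ``some member of $U$ precedes all members of $W$.'' Either some order
violates only an $O(1/\log n)$ fraction of the constraints, or every order violates a constant
fraction. Section~\ref{sec:documents} turns each constraint into matrix columns that become a
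logarithmic factor more expensive when the constraint is violated. This takes many rows for each
object being ordered, and a solution may interleave those rows arbitrarily. We handle this by an
asymmetry. A row from $U$ helps only a small fraction of the constraint's columns, whereas a row from
$W$ acts on all of them.

We use the bit-reversal blocks of~\cite{shibatafujie} in the two-letter form of~\cite{fujie}, and our
LZRR analysis adapts the cycle argument of~\cite[Section~4]{fujie}. The harmonic sums in
Section~\ref{sec:documents} are familiar from online Steiner trees~\cite{imase}. The intermediate
ordering problem is related to agnostic learning of decision lists, for which hardness with constant
error is known~\cite{fgrw}. We need vanishing error and give a direct reduction.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Strings and collections}
Let $[m]=\{0,\ldots,m-1\}$. Logarithms are binary. We write $T^R$ for the reversal of a string $T$ and
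$\lcp(p,q)$ for the length of the longest common prefix of the suffixes at positions $p$ and $q$. The
lexicographic rank of the suffix at $p$ is $\ISA[p]$.

A \emph{collection} $\cD=(S_1,\ldots,S_K)$ is a list of nonempty strings. An \emph{order} is a
permutation $\rho$ of the list, and its text is
\[
T_\rho=S_{\rho(1)}\,\#_1\,S_{\rho(2)}\,\#_2\cdots S_{\rho(K)}\,\#_K ,
\]
where the markers $\#_j$ are distinct and occur in no document. Put $n=|T_\rho|$ and $L=\max_j|S_j|$.
For a size measure $f$, the \emph{ordering problem} is to minimize $f(T_\rho)$ over $\rho$. An
\emph{arrangement} of $\cD$ is a string obtained from some $T_\rho$ by reversing any subset of the
documents in place and then possibly reversing the whole string.

A \emph{panel} with $C$ columns is a collection of strings of length $C$ whose $i$th letter is $a_i$
or $b_i$. These $2C$ letters are distinct, and $a_i\prec b_i$ in the alphabet order. Thus a panel is a
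binary matrix in which copying is possible only within the same columns.

\subsection{Bidirectional macro schemes and LZ77}
A \emph{parsing} divides $T$ into phrases. Each phrase is either one explicit letter or a copy of
another occurrence of the same string, called its source. The \emph{dependency graph} has an edge from
every position of a copy phrase to the corresponding position of its source. The parsing is a BMS if
this graph is acyclic, and $b(T)$ is the least number of phrases in a BMS.

In a \emph{left parsing}, every source starts before its phrase. LZ77 is the left parsing that always
takes a longest copy, and uses an explicit letter only when no copy exists. It has the fewest phrases
among left parsings, and $z(T)=O(|T|/\log|T|)$ for binary $T$~\cite{lempel76}.

An interval of $T$ is \emph{fresh} if it is the leftmost occurrence of its string. No copy phrase of a
left parsing contains a fresh interval. An interval without a phrase start lies inside a copy phrase,
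so every fresh interval contains a phrase start.

\paragraph{Example.}
Consider the panel $S_1=b_0b_1b_2b_3$, $S_2=a_0b_1b_2b_3$, $S_3=a_0b_1a_2b_3$. In the order
$S_1,S_2,S_3$, LZ77 parses the last two documents as $a_0\mid b_1b_2b_3$ and
$a_0b_1\mid a_2\mid b_3$. In the order $S_1,S_3,S_2$, it parses them as $a_0\mid b_1\mid a_2\mid b_3$
and $a_0b_1\mid b_2b_3$. Including $S_1$ and the markers, the sizes are 12 and 13.

\subsection{LZRR}
LZRR~\cite{lzrr} also works from left to right. At the current position $p$, a copy from $q\ne p$ is
\emph{valid} if its edges and those of the earlier phrases form an acyclic graph. LZRR takes a longest
valid copy, and stores $T[p]$ explicitly only if no nonempty valid copy exists. We write
$\zRR^\tau(T)$ for the number of phrases when a rule $\tau$ chooses among the longest valid copies,
and $\zRR(T)$ for the number under the following rule.

\begin{definition}[Original rule~\cite{lzrr,fujie}]\label{def:rule}
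Sort the candidates $q\ne p$ by decreasing $\lcp(p,q)$, then by increasing $|\ISA[q]-\ISA[p]|$, and
then by increasing $\ISA[q]$. Choose the first candidate that gives a longest valid copy.
\end{definition}

\begin{lemma}[{\cite[Theorem~3]{lzrr}, \cite[Section~2]{fujie}}]\label{lem:lzrr}
At every step of LZRR and for every $q>p$, the copy of length $\lcp(p,q)$ from $q$ is valid.
Moreover, $\zRR^\tau(T)\le z(T^R)$ for all $T$ and $\tau$.
\end{lemma}

\subsection{Label Cover}
An instance consists of a bipartite multigraph with edge set $E$, a label set $\Lambda$, and a
relation $\Pi_e\subseteq\Lambda^2$ for each edge. A labeling $\varphi$ of the vertices satisfies
$e=(u,v)$ if $(\varphi(u),\varphi(v))\in\Pi_e$. The \emph{value} is the largest fraction of edges
satisfied by one labeling.

\begin{lemma}\label{lem:lc}
It is NP-hard to distinguish value $1$ from value at most $\varepsilon$ in each of these settings.
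\begin{enumerate}
\item[(i)] The instance has size $N$ and at most $N$ labels, and $\varepsilon=(\log N)^{-3}$.
\item[(ii)] The number $\varepsilon\in(0,1/2]$ is any constant, and the degrees and $|\Lambda|$ are at
most $\varepsilon^{-c_0}$, where $c_0$ is an absolute constant.
\end{enumerate}
\end{lemma}
Dinur and Steurer~\cite[Corollary~1.4]{dinursteurer}, building on Moshkovitz and Raz~\cite{mr}, prove
(i) for every constant exponent. Their definition allows edge weights, which are easily removed. If the
weights $w_e$ sum to one, taking $\lfloor2|E|w_e\rfloor$ copies of each edge preserves value $1$ and
at most doubles the value, and a larger exponent absorbs the change. Item (ii) is Raz's parallel
repetition theorem~\cite{raz} applied to 3SAT-5, as in~\cite{feige}. We assume that no vertex is
isolated. We also assume that no relation is empty, since otherwise the value is evidently below $1$.

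\subsection{General upper bounds}
\begin{lemma}\label{lem:upper}
For any two arrangements $T,T'$ of a collection and every rule $\tau$, both $z(T)$ and $\zRR^\tau(T)$
are at most $16\,b(T')\log 2L$. In particular, every order is within a factor $16\log 2L$ of the best,
for LZ77 and for LZRR under any rule.
\end{lemma}
\begin{proof}
Let $s_\ell$ count the length-$\ell$ substrings of the documents, identifying a string with its
reversal, and put $\Delta=K+\max_\ell s_\ell/\ell$. Take a smallest BMS of $T'$. The markers are
explicit, so $K\le b(T')$. An occurrence of a string that contains no phrase start can be replaced by
its source occurrence. By acyclicity, repeated replacement reaches an occurrence that contains a
phrase start. Hence $s_\ell\le\ell\,b(T')$, and $\Delta\le2b(T')$.

Every LZ77 phrase of $T$ has length at most $L$. Fix a power of two $\ell\le L$. For each phrase with
length in $[\ell,2\ell)$ and start $p$, take the $\ell$ intervals of length $3\ell$ that start at
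$p-\ell+1,\ldots,p$. All these starts are distinct, and at most $4\ell$ of the intervals extend
outside $T$. Each remaining interval contains its phrase and the next letter, so it is fresh by
greediness. These intervals therefore spell distinct strings. Since $T$ has at most
$2s_{3\ell}+3\ell K\le6\ell\Delta$ distinct substrings of length $3\ell$, there are at most
$6\Delta+4\le16\,b(T')$ such phrases. Summing over $\ell$ bounds $z(T)$. As $T^R$ is also an
arrangement, Lemma~\ref{lem:lzrr} gives the bound for LZRR.
\end{proof}
This lemma needs the markers. Without them, one-letter binary documents give $O(1)$ phrases when
sorted and can give $\Omega(n/\log n)$ phrases in another order.

\section{From Label Cover to Precedence Tests}
\label{sec:tests}

\begin{definition}
A \emph{precedence system} has a finite set of \emph{items} and a list of $M$ \emph{tests}. A test $g$
is a pair $(U_g,W_g)$ of disjoint sets of items with $U_g\ne\emptyset$, and every item occurs in some
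test. An order of the items \emph{passes} $g$ if its first item from $U_g\cup W_g$ belongs to $U_g$,
and \emph{fails} $g$ otherwise. The system has \emph{width} at most $m$ if each test contains at most
$m$ items and each item occurs in at most $m$ tests.
\end{definition}

\begin{theorem}\label{thm:tests}
Take a Label Cover instance with degrees at most $D$, and powers of two $2\le k\le Q$ with
$|\Lambda|\le Q$. In time polynomial in $Q$ and the instance size, we can construct a precedence
system with $M=3Q^2|E|$ tests and width at most $3DQ^2$ such that:
\begin{enumerate}
\item[(i)] If the value is $1$, some order fails at most $M/k$ tests.
\item[(ii)] If the value is at most $1/(2k^2)$, every order fails at least $M/12$ tests.
\end{enumerate}
\end{theorem}
\begin{proof}
Regard $\Lambda$ as a subset of the field $\F_Q$, and fix $J\subseteq\F_Q$ of size $Q/k$. For a label
$\alpha$, let
\[
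A_\alpha=\{(s,t)\in\F_Q^2:\ s\alpha+t\in J\}.
\]
Then $|A_\alpha|=Q^2/k$. For $\alpha\ne\beta$, the map $(s,t)\mapsto(s\alpha+t,s\beta+t)$ is a
bijection, so $|A_\alpha\cap A_\beta|=Q^2/k^2$. Thus every set $\Lambda'$ of $k$ labels satisfies
\begin{equation}\label{eq:union}
\Bigl|\bigcup_{\alpha\in\Lambda'}A_\alpha\Bigr|\ge Q^2-\binom k2\frac{Q^2}{k^2}\ge\frac{Q^2}2 .
\end{equation}

For each edge $e=(u,v)$, create one item called the \emph{guard} of $e$. Also create a \emph{proposal}
$(e,\alpha,\beta)$ for each $(\alpha,\beta)\in\Pi_e$. This proposal \emph{offers} $\alpha$ to $u$ and
$\beta$ to $v$. For each edge $e$ and each $\omega\in\F_Q^2$, create three tests.
\begin{itemize}
\item In the \emph{edge test} $(e,\omega)$, the set $U$ consists of the proposals of $e$, and $W$
consists of the guard of $e$.
\item For each endpoint $u$ of $e$, there is a \emph{vertex test} $(e,u,\omega)$. Its set $U$ consists
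of the guard of $e$. Its set $W$ consists of the proposals, of any edge, that offer $u$ a label
$\alpha$ with $\omega\in A_\alpha$.
\end{itemize}
A test contains at most $DQ^2+1$ items. A guard occurs in $3Q^2$ tests, and a proposal occurs in at
most $Q^2+2DQ^2$. This gives the bound on the width.

For (i), let $\varphi$ satisfy every edge. Place the proposals $(e,\varphi(u),\varphi(v))$ first, then
all guards, and then the other proposals. All edge tests pass. A vertex test $(e,u,\omega)$ fails
exactly when $\omega\in A_{\varphi(u)}$. Hence $2|E|Q^2/k\le M/k$ tests fail.

For (ii), fix any order. Let $\Lambda_u$ consist of the first $k$ distinct labels offered to $u$, or
of all offered labels if there are fewer than $k$. Call $e=(u,v)$ \emph{covered} if $\Pi_e$ meets
$\Lambda_u\times\Lambda_v$. Choosing each label independently and uniformly from its list satisfies
each covered edge with probability at least $1/k^2$. So at most half of the edges are covered.

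Let $e=(u,v)$ be uncovered. If its guard precedes all its proposals, its $Q^2$ edge tests fail.
Otherwise some proposal $(e,\alpha,\beta)$ precedes the guard, and by symmetry we may assume
$\alpha\notin\Lambda_u$. Then $\Lambda_u$ has $k$ labels, all offered before this proposal and hence
before the guard. The test $(e,u,\omega)$ therefore fails for every
$\omega\in\bigcup_{\alpha'\in\Lambda_u}A_{\alpha'}$. By~\eqref{eq:union}, at least $Q^2/2$ tests of
$e$ fail in either case. In total at least $|E|Q^2/4=M/12$ tests fail.
\end{proof}

\section{From Precedence Tests to Documents}
\label{sec:documents}

Let $h\ge4$, $m=2^h$, and $P=m^4$. Fix a precedence system with $M$ tests and width at most $m$. Let
$\pi_h$ be the permutation of $[m]$ that reverses $h$-bit representations.

\paragraph{Segments and blocks.}
A \emph{segment} consists of $Pm$ columns. Column $i\in[Pm]$ has two letters $a_i\prec b_i$, which
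are used in no other column of any segment, and it has \emph{threshold} $\theta(i)=\pi_h(i\bmod m)$.
For $x\in[m]$, define the string $B_x$ of length $Pm$ by
\[
B_x[i]=\begin{cases}a_i,&\theta(i)<x,\\ b_i,&\theta(i)\ge x.\end{cases}
\]
An occurrence of $B_x$ in a document is a \emph{block} of the segment with \emph{index} $x$. The
columns form $P$ consecutive \emph{rounds} of $m$ columns each. All rounds except the first and the
last are \emph{inner}.

\paragraph{Layers.}
A \emph{layer} is a pair $\lambda=(\kappa,y)\in[m^3]\times[m]$. Identify the layers with the elements
of the field of order $m^4$, written as $4h$-bit vectors. For field elements $s,t$, let
$\sigma_{s,t}(\lambda)\in[m]$ be given by the first $h$ bits of $s\lambda+t$. Let $\cH$ be the list of
these $m^8$ functions. If $\lambda\ne\lambda'$ and $\sigma$ is uniform in $\cH$, then
$(\sigma(\lambda),\sigma(\lambda'))$ is uniform in $[m]^2$.

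\paragraph{Documents.}
Create a segment $(g,\kappa,\sigma)$ for every test $g$, every $\kappa\in[m^3]$, and every
$\sigma\in\cH$. Fix an order of these $Mm^{11}$ segments. The total number of columns is
\[
C=Mm^{11}\cdot Pm=Mm^{16}.
\]
Create a document $S_{v,\lambda}$ for every item $v$ and every layer $\lambda=(\kappa',y)$. It has an
\emph{active} block in the segment $(g,\kappa,\sigma)$ in the following two cases:
\[
B_y\quad\text{if }v\in U_g\text{ and }\kappa'=\kappa,
\qquad\qquad
B_{\sigma(\lambda)}\quad\text{if }v\in W_g .
\]
We complete the construction in two ways. In both, the blocks of a document appear in segment order.
\begin{itemize}
\item In $\Dpan$, the document has an \emph{inactive} block $B_0$ in every other segment. We add one
\emph{reference} document with $B_0$ in every segment. This is a panel with $C$ columns.
\item In $\Dsh$, the document consists of its active blocks only. We add one reference document $B_0$
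for each segment. Every document has length at most $m\cdot m^{11}\cdot Pm=m^{17}$.
\end{itemize}
A segment has at most $m\cdot m^4=Pm$ active blocks, so there are at most $C$ active blocks in total.
Each document $S_{v,\lambda}$ contains at least one. Hence both collections have at most $2C$
documents.

\begin{theorem}\label{thm:gap}
The following statements hold for both $\Dpan$ and $\Dsh$.
\begin{enumerate}
\item[(i)] If some order of the items fails at most $M/h$ tests, then there are orders $\rho,\rho'$ of
the documents with $z(T_\rho)\le10C$ and with $\zRR^\tau(T_{\rho'})\le10C$ for every $\tau$.
\item[(ii)] If every order of the items fails at least $M/12$ tests, then $z(T)\ge hC/1536$ for every
arrangement $T$. Under the original rule, $\zRR(T_\rho)$ and $\zRR(T_\rho^R)$ are also at least
$hC/1536$ for every $\rho$.
\item[(iii)] For every precedence system as above and every $\rho$, we have $b(T_\rho)\le8C$.
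\end{enumerate}
\end{theorem}

The proof uses two properties of the blocks; compare~\cite[Lemma~5]{shibatafujie}
and~\cite[Section~4]{fujie}. The first is immediate from the definition.

\begin{property}\label{prop:diff}
For $x<y$, the strings $B_x$ and $B_y$ differ exactly in the columns with $x\le\theta(i)<y$. In these
columns $B_x$ has $b_i$ and $B_y$ has $a_i$. Every round contains $y-x$ such columns.
\end{property}

For a power of two $d\le m/2$, divide each inner round into $d$ intervals of $m/d$ columns. Call these
intervals \emph{$d$-windows}.

\begin{property}\label{prop:window}
If $d\le x\le m-d$, every $d$-window contains columns $l,r$ with
$\theta(l)<x\le\theta(r)=\theta(l)+d$. The string $B_y$ agrees with $B_x$ in both columns exactly when
$\theta(l)<y\le\theta(r)$, and this implies $|y-x|<d$.
\end{property}
\begin{proof}
Within a window, the top $\log d$ bits of $i\bmod m$ are fixed and the other bits take all values.
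The thresholds in the window are therefore all members of $[m]$ in one residue class modulo $d$. One
of them lies in $[x-d,x)$, and the next lies in $[x,x+d)$. For the corresponding columns,
$B_x[l]=a_l$ and $B_x[r]=b_r$. The string $B_y$ has these two letters exactly when
$\theta(l)<y\le\theta(r)$. This range consists of $d$ consecutive integers and contains $x$.
\end{proof}

\subsection{When some order is good}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i) and (iii)]
Let $\rho$ start with the reference documents. Then take the items in the given order, and list the
documents of each item consecutively, in lexicographic order of their layers. We construct a left
parsing in which every copy comes from the same columns of an earlier document.

Store the references and the markers explicitly, using at most $C+2C$ phrases. In $\Dpan$, copy each
maximal run of inactive blocks in a document from the reference. A document has at most twice as many
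such runs as active blocks, so this takes at most $2C$ phrases.

Define the \emph{gap} of an active block as the distance from its index to the nearest index of an
earlier block in its segment. By Property~\ref{prop:diff}, a block with gap $\gamma$ can be parsed
into $P\gamma$ explicit letters and at most $P\gamma+1$ copies. If $\Gamma$ is the sum of all gaps,
the parsing thus has at most
\begin{equation}\label{eq:count}
6C+2P\Gamma
\end{equation}
phrases.

Consider one segment and an integer $j\ge1$. The blocks with gap at least $j$ have indices at distance
at least $j$ from each other and from the reference index $0$. There are at most $m/j$ of them. The
gaps in the segment therefore sum to at most $\sum_{j=1}^{m-1}m/j\le mh$.

If the segment belongs to a passed test $g$, its first active blocks come from a single item of $U_g$.
They have indices $0,1,\ldots,m-1$ in this order, and all later blocks have gap zero. The sum for this
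segment is then at most $m$. At most a $1/h$ fraction of the segments belong to failed tests, so
$\Gamma\le2m\cdot Mm^{11}=2C/P$. By~\eqref{eq:count}, $z(T_\rho)\le10C$.

Let $\rho'$ be the opposite order to $\rho$. The string $T_{\rho'}^R$ lists the reversed documents in
the order $\rho$. Mirroring our phrases inside each document gives a left parsing of it. By
Lemma~\ref{lem:lzrr}, $\zRR^\tau(T_{\rho'})\le z(T_{\rho'}^R)\le10C$. This proves (i).

For (iii), treat references, markers, and inactive blocks as before. In each segment of a test $g$,
select the $m$ active blocks of one item of $U_g$. Copy the selected block of index $0$ from the
reference, and encode the selected block of index $y>0$ from that of index $y-1$. Copy every other
active block from the selected block with the same index. These dependencies are acyclic in any
document order. The count~\eqref{eq:count} applies with $\Gamma\le C/P$, which gives $8C$.
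\end{proof}

\subsection{When every order is bad}

Fix an order of the documents. A block with index $x$ is \emph{$d$-isolated} if $d\le x\le m-d$ and
every earlier block of its segment has index at distance at least $d$ from $x$. For $0\le t\le h-3$,
put $d_t=m/2^{t+3}$.

\begin{lemma}\label{lem:isolated}
Suppose that every order of the items fails at least $M/12$ tests. For every order of the documents,
there are disjoint sets of blocks $\cB_0,\ldots,\cB_{h-3}$ such that the blocks in $\cB_t$ are
$d_t$-isolated and together contain at least $C/768$ $d_t$-windows.
\end{lemma}
\begin{proof}
Order the items by the time at which their $m$th document appears. At least $M/12$ tests fail in this
order. Fix a failed test $g$, and let $w\in W_g$ be its first item. Consider the prefix of the
document order that ends with the $m$th document of $w$.

Each item of $U_g$ has fewer than $m$ documents in this prefix, so these items have fewer than $m^2$
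documents there in total. Call $\kappa\in[m^3]$ \emph{clean} if none of those documents has a layer of
the form $(\kappa,y)$. At least $m^3/2$ values are clean.

Among the documents of the items of $W_g$, let $\lambda_1,\ldots,\lambda_m$ be the first $m$ distinct
layers to appear. Let $F_j$ be the first of these documents with layer $\lambda_j$. All $F_j$ lie in
the prefix, because the $m$ documents of $w$ already have distinct layers. The layers $\lambda_j$ and
the documents $F_j$ depend on $g$ and on the order, but not on the choice of a segment of $g$.

Let $\kappa$ be clean. In the segment $(g,\kappa,\sigma)$, the block of $F_j$ has index
$\sigma(\lambda_j)$. No earlier document of an item of $U_g$ is active there, so every earlier block
has index in
\[
\{0,\sigma(\lambda_1),\ldots,\sigma(\lambda_{j-1})\}.
\]
Let $2^t\le j<2^{t+1}$, and choose $\sigma$ uniformly from $\cH$. The event
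$\sigma(\lambda_j)\notin[d_t,m-d_t]$ has probability at most $2d_t/m$. By pairwise independence, so
does each event $|\sigma(\lambda_j)-\sigma(\lambda_i)|<d_t$ with $i<j$. The union of these $j$ events
has probability at most $2jd_t/m<1/2$. Hence the block of $F_j$ is $d_t$-isolated for at least half of
the choices of $\sigma$.

Let $\cB_t$ contain these isolated blocks, over all failed $g$, all clean $\kappa$, and all
$j\in[2^t,2^{t+1})$. The sets are disjoint, since different values of $j$ give different blocks of a
segment. Moreover,
\[
|\cB_t|\ge\frac M{12}\cdot\frac{m^3}2\cdot\frac{m^8}2\cdot2^t=\frac{2^tMm^{11}}{48}.
\]
A block has $(P-2)d_t\ge Pm/2^{t+4}$ $d_t$-windows. The product of the two bounds is $C/768$.
\end{proof}

Call the $d_t$-windows of the blocks in $\cB_t$ the \emph{witnesses} of level $t$. They have length
$2^{t+3}$. Over all levels, the witnesses are pairwise disjoint intervals of the text, and their
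number is at least
\begin{equation}\label{eq:witness}
(h-2)C/768\ge hC/1536 .
\end{equation}

\begin{lemma}\label{lem:fresh}
Let $T$ be an arrangement, and define witnesses using the left-to-right order of its documents. Then
every witness is fresh in $T$. This remains true if the markers are deleted.
\end{lemma}
\begin{proof}
Take a witness of level $t$ in a block with index $x$. Each letter determines its segment and its
column. The witness lies in an inner round and has length at most $m$, so any occurrence of its string
lies within one block of the same segment. That block agrees with $B_x$ on the whole window. By
Property~\ref{prop:window}, its index is at distance less than $d_t$ from $x$. By isolation, it is not
an earlier block.
\end{proof}

For LZRR we use the opposite order, and show that copying a witness would create a cycle. In the next
two lemmas, $T$ is $T_\rho$ or $T_\rho^R$ and is parsed under the original rule. For a block $Y$, let
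$Y_i$ be the text position of its column $i$. An edge of the dependency graph that leaves $Y_i$ ends
at $Z_i$ for another block $Z$ of the same segment.

\begin{lemma}\label{lem:nojump}
Let $X,Y,Z$ be blocks of one segment with indices $x,y,y'$, where $Y$ is to the left of $X$. Suppose
that there is an edge $Y_i\to Z_i$ with $i$ in an inner round. Then $y\le x$ implies $y'\le x$, and
$y\ge x$ implies $y'\ge x$.
\end{lemma}
\begin{proof}
Suppose not. Then $y'\ne y$, and either $x=y$ or $x$ lies strictly between $y$ and $y'$. The blocks
$Y$ and $Z$ differ in every round, so the phrase containing $Y_i$ cannot contain the whole leftmost
round of $Y$. It therefore starts at a position $p$ inside $Y$. Its source starts at the position $q$
of $Z$ in the same column. Let $p'>p$ be the position of $X$ in that column.

The suffixes at $p$, $q$, and $p'$ each contain the whole rightmost round of their block. If two of
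the blocks have different indices, the corresponding suffixes thus have their first mismatch inside
the blocks. By Property~\ref{prop:diff}, the suffix with the larger index is lexicographically
smaller. The same property shows that $X$ agrees with $Y$ in every column where $Z$ does. Hence
$\lcp(p,p')\ge\lcp(p,q)$, and the inequality is strict if $x=y$. If equality holds, $x$ is strictly
between $y$ and $y'$, so $\ISA[p']$ is strictly between $\ISA[p]$ and $\ISA[q]$.

In either case $p'$ precedes $q$ in Definition~\ref{def:rule}. By Lemma~\ref{lem:lzrr}, $p'$ gives a
valid copy of length $\lcp(p,p')$, which is at least as long as any copy from $q$. So $q$ is not
chosen, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cycle}
Define witnesses using the right-to-left order of the documents in $T$. Then every witness contains
the start of an LZRR phrase.
\end{lemma}
\begin{proof}
Let the witness lie in a block $X$ with index $x$, and take its columns $l,r$ from
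Property~\ref{prop:window}. By isolation, every other block of the segment with index in
$(\theta(l),\theta(r)]$ is to the left of $X$.

Let $Y\ne X$ have index in $(\theta(l),x]$. Both $Y_l$ and $X_l$ hold $a_l$, and $X_l>Y_l$. By
Lemma~\ref{lem:lzrr}, $Y_l$ is not explicit, so it has an edge to some $Z_l$. The index of $Z$ exceeds
$\theta(l)$ because $Z_l$ holds $a_l$, and it is at most $x$ by Lemma~\ref{lem:nojump}. Unless $Z=X$,
the same argument applies to $Z$. The dependency graph is finite and acyclic, so there is a path from
$Y_l$ to $X_l$. In the same way, using the letter $b_r$, there is a path from $Y_r$ to $X_r$ whenever
$Y\ne X$ has index in $[x,\theta(r)]$.

If the witness contained no phrase start, it would lie in a copy phrase. There would be edges
$X_l\to Y_l$ and $X_r\to Y_r$ for a single block $Y\ne X$. By Property~\ref{prop:window}, the index of
$Y$ lies in $(\theta(l),x]$ or in $[x,\theta(r)]$. One of the two edges then closes a cycle, which is
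impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
Lemma~\ref{lem:isolated} applies to every document order, and in particular to both reading directions
of the text. By Lemma~\ref{lem:fresh} for LZ77 and Lemma~\ref{lem:cycle} for LZRR, every witness
contains a phrase start. The witnesses are disjoint, so~\eqref{eq:witness} gives the bounds.
\end{proof}

\section{Tight Inapproximability}
\label{sec:main}

We now choose the parameters. Each result concerns estimating the optimum, so it also applies to
finding an order.

\begin{theorem}[Panels]\label{thm:panel}
There is a constant $c>0$ such that, on panels, the ordering problem is NP-hard to approximate within
$c\log n$ for each of the measures
\[
z(T),\qquad\zRR(T),\qquad\min\{z(T),z(T^R)\},\qquad\min\{\zRR(T),\zRR(T^R)\},
\]
where LZRR uses the original rule. More precisely, for panels with $C$ columns and $b(T_\rho)\le8C$,
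it is NP-hard to distinguish optimum at most $10C$ from optimum $\Omega(C\log n)$.
\end{theorem}
\begin{proof}
Take an instance of size $N$ from Lemma~\ref{lem:lc}(i). We may assume that $N$ exceeds any fixed
constant. Put $h=\lceil4\log N\rceil$ and $m=2^h$. Choose powers of two $k\in[h,2h)$ and $Q\in[N,2N)$.
For large $N$ we have $k\le Q$ and $(\log N)^{-3}\le1/(2k^2)$.

Apply Theorem~\ref{thm:tests}. The width and the number $M$ of tests are at most $12N^3\le m$. If the
value is $1$, some order fails at most $M/k\le M/h$ tests. If the value is at most $(\log N)^{-3}$,
every order fails at least $M/12$ tests.

Now construct $\Dpan$. It has $C\le m^{17}$ columns and total length $n\le2C(C+1)\le m^{35}$. Since
$m\le2N^4$, the reduction takes polynomial time. By Theorem~\ref{thm:gap}, all four optima are at most
$10C$ in the first case and at least $hC/1536$ in the second, and $b(T_\rho)\le8C$ in both. Finally,
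$h\ge(\log n)/35$.
\end{proof}

\begin{theorem}[Binary documents]\label{thm:binary}
There is a constant $c>0$ such that the ordering problem for LZ77 is NP-hard to approximate within
$c\log n$ on binary documents of equal length. This also holds if documents may be reversed
individually, if the markers are omitted, or both.
\end{theorem}
\begin{proof}
Start with the panel from the preceding proof, and number its columns by $[C]$. Let
$w=\lceil\log C\rceil$. If column $i$ has binary representation $x_1\cdots x_w$, put
$E_i=0x_10x_2\cdots0x_w0$. Encode its two letters by
\[
a_i\mapsto11\,E_i\,1\,E_i^R\,11,\qquad b_i\mapsto11\,E_i\,0\,E_i^R\,11 .
\]
The codewords are distinct palindromes of length $4w+7$, so the encoding commutes with reversal. In a
concatenation of codewords and markers, $110$ occurs exactly at the starts of codewords. Every
occurrence of an encoded string is therefore the encoding of an occurrence of that string. In
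particular, fresh intervals remain fresh. If the Label Cover value is at most $(\log N)^{-3}$,
Lemma~\ref{lem:fresh} and~\eqref{eq:witness} give at least $hC/1536$ phrases for every arrangement,
with or without markers.

If the value is $1$, encode the left parsing constructed for Theorem~\ref{thm:gap}(i). The reference
becomes a binary string of length $C(4w+7)$, which has a left parsing with $O(C)$ phrases. Each copy
phrase remains one copy phrase. An explicit letter in another document needs three phrases: its middle
bit, and two copies from the reference. No copy or source crosses a document boundary, so the markers
can also be deleted. The total is $O(C)$.

The encoding increases the length by a factor $O(h)$. Thus $\log n=\Theta(h)$ still holds, and the
ratio between the two cases is $\Omega(\log n)$.
\end{proof}

\begin{corollary}[Size in bits]\label{cor:bits}
Fix constants $c_1,c_2>0$ and an encoding that spends between $c_1\log(1+\ell)$ and $c_2\log n$ bits
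on each phrase of length $\ell$. Fixed-width codes and Elias codes for distances and lengths are
examples. For some $c>0$, the ordering problem for the number of bits is NP-hard to approximate within
$c\log n$ on binary documents. This holds both for the LZ77 parsing and for a left parsing with the
fewest bits.
\end{corollary}
\begin{proof}
Use the instances of Theorem~\ref{thm:binary}. If the value is $1$, some order needs only
$O(C\log n)=O(Ch)$ bits. In the other case, take any order and any left parsing. No phrase contains an
encoded witness, so each phrase meets at most two of them. If the phrases meeting a witness of level
$t$ have lengths $\ell_j$, then $\sum_j\log(1+\ell_j)\ge\log(1+\sum_j\ell_j)\ge t+3$. The number of
bits is therefore at least
\[
\frac{c_1}2\sum_{t=0}^{h-3}(t+3)\frac C{768}=\Omega(Ch^2).\qedhere
\]
\end{proof}

\begin{theorem}[Short documents]\label{thm:short}
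There are constants $c>0$ and $L_0$ such that the following holds for every fixed $L\ge L_0$. On
documents of length at most $L$ over an unbounded alphabet, the ordering problem is NP-hard to
approximate within $c\log L$, for each of the four measures in Theorem~\ref{thm:panel}.
\end{theorem}
\begin{proof}
Put $h=\lfloor(\log L)/17\rfloor$ and $m=2^h$, and choose a power of two $k\in[h,2h)$. Apply
Lemma~\ref{lem:lc}(ii) with $\varepsilon=1/(2k^2)$. Let $Q$ be the least power of two that is at least
$\max\{k,|\Lambda|\}$. Both $Q$ and the degrees are $h^{O(1)}$. The system from
Theorem~\ref{thm:tests} thus has width $h^{O(1)}$, which is at most $m$ when $L$ is large. The
documents of $\Dsh$ have length at most $m^{17}\le L$. By Theorem~\ref{thm:gap}, the ratio between the
two cases is at least $h/15360=\Omega(\log L)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For collections with distinct end markers, the best polynomial-time approximation ratio for ordering
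documents under LZ77 is $\Theta(\log n)$, unless $\mathrm P=\mathrm{NP}$. Keeping the input order
already attains this ratio. The logarithmic losses found in~\cite{shibatafujie,fujie} therefore cannot
be removed in general by efficient reordering, even when some order comes within a constant factor of
the smallest BMS. For LZRR, we proved this under the original rule and over an unbounded alphabet.

These are worst-case results, and we have not optimized the constants or the exponents. They leave
room for good guarantees on collections with more structure, such as those generated by a model of
evolution. Another question is what happens when the compressor may insert auxiliary documents of its
own choice. Our instances then become easy, because the blocks of each segment can first be listed in
sorted order, so hardness for that variant would need a different construction.

\section*{AI Disclosure}
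This manuscript, including its proofs, was produced by Anthropic's Claude. It has not been
independently refereed.

\end{document}
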